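# SORREL: A Covariate-Adaptive Borrowing Design with the Optimal Number of Concurrent Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-specific borrowing designs try to dispense with concurrent controls wherever historical controls can replace them, while remaining valid where they cannot. We determine, up to constant factors, how many concurrent controls this requires. A trial of $N$ participants with $d$ covariates and $\beta$-smooth response surfaces must estimate the conditional treatment effect at the minimax rate $\varepsilon=N^{-\beta/(2\beta+d)}$, whatever the historical bias. The optimal number of controls has order
$$\varepsilon^{-2}\log N+t^{-2-d/\beta}+N\eta^{2+d/(2\beta)},$$
where $t$ and $\eta$ are explicit measures of the height and the extent of the historical–concurrent conflict. One sequential design attains this order without knowing $t$ or $\eta$, and a matching lower bound holds over all sequential designs. With compatible historical data, the whole effect function therefore costs only a logarithmic factor more controls than its average would at the same accuracy, in every dimension. This saving requires controls that are clustered in the covariate space. Designs that spread them evenly need polynomially more.

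**Keywords:** Adaptive design; Conditional treatment effect; Historical borrowing; Minimax lower bound; Random walk.

## 1. Introduction

Historical controls are attractive because they may let a trial assign fewer participants to its control arm (Pocock, 1976). Several designs accordingly revise the randomization ratio as evidence on comparability accumulates (Hobbs et al., 2013; Schmidli et al., 2014). The danger is bias, and for the overall treatment effect the limits are well understood. Strict Type I error control rules out power gains (Kopp-Schneider et al., 2020), and uniformly valid intervals cannot improve in order on trial-only intervals (Chen et al., 2021). Positive results assume that nonzero biases are well separated from zero (Gao et al., 2025), or accept some increase in worst-case risk (Yao and Yin, 2026).

Comparability can also vary between participants. The CAHB design of Jin et al. (2023) and the RADISH design of Zhang et al. (2026) assess it locally and steer allocation accordingly. RADISH reduces the control proportion to about $0.42$ in simulations with compatible data. Its theory, however, holds the historical sample fixed, and shows that borrowing then changes a vanishing fraction of the assignments. The question behind both designs is thus unanswered: how many concurrent controls can local borrowing safely remove, and where should the remaining ones be placed?

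We answer this question for the conditional treatment effect, which is the estimand that determines the effect in every subgroup. We require the minimax accuracy of an ordinary randomized trial under arbitrary historical bias. This differs from methods that assume a simple model for the bias (Kallus et al., 2018). The proposed design, SORREL (Survey Of the Reference, then REpair Locally), uses a number of controls given by three terms: the costs of measuring the conflict, locating it, and correcting it. Each term is necessary, including the logarithm in the first.

The closest theory concerns adaptive confidence sets. Under passive sampling, certifying that a given regression function is $\varepsilon$-accurate takes order $\varepsilon^{-2-d/(2\beta)}$ observations (Li, 1989; Ingster and Suslina, 2003; Robins and van der Vaart, 2006). Active sampling does not improve the worst-case estimation rate over Hölder classes (Castro et al., 2005). We show that it does remove the dimension from the exponent of the certification cost, even when the investigator chooses only the arm and never the covariate.

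Several ingredients have precedents. Combining many shallow probes with a few deep ones is Levin's work-investment idea (see Berman et al., 2014). It also drives the search for a biased coin (Jamieson et al., 2016), and Lee and Valiant (2021) use random-walk stopping to estimate the fraction of biased coins. Those coin problems have two separated types of coin, whereas a conflict function takes a continuum of values and each covariate neighborhood supplies limited participants. Our second stage is a form of sequential thresholding (Malloy and Nowak, 2014). To our knowledge, the three-term law, the two-walk survey that attains it, and the sharp logarithmic lower bound are new.

Section 2 develops the design and states its guarantee. Section 3 states the lower bounds, Section 4 evaluates the law in several conflict scenarios, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

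## 2. Methodology: The SORREL Design

### 2.1 Notation and Overview

Participant $i\le N$ has covariate $X_i\in[0,1]^d$ and potential outcomes $Y_i(0),Y_i(1)$. A design chooses the arm $Z_i$ using the historical data $\mathcal D_H$, all earlier trial data, $X_i$, and independent randomization. It then observes $Y_i=Y_i(Z_i)$. Let $N_0$ be the final number of controls. The historical data are summarized by a reference function $\theta$ for the control mean, and all statements are conditional on $\mathcal D_H$.

Let $\mathcal H(L)$ be the Hölder ball of order $\beta>0$. Its members have all derivatives of order $0,\dots,\lceil\beta\rceil-1$ bounded by $L$, and those of highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We assume the following.

- **(C1)** Participants are independent and identically distributed, independently of $\mathcal D_H$. The covariate density satisfies $F^{-1}\le f\le F$.
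- **(C2)** $Y_i(z)=\mu_z(X_i)+e_i(z)$, where $\mathbb E[\exp\{ye_i(z)\}\mid X_i]\le\exp(\sigma^2y^2/2)$ for all real $y$.
- **(C3)** $\mu_0,\mu_1,\theta\in\mathcal H(L)$.

The constants $\beta,L,F,\sigma$ are known, and units are chosen so that $\sigma^2+4L^2\le1$. The condition on $\theta$ places no restriction on the historical data, because any estimate can be projected onto $\mathcal H(L)$.

Write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $|A|$ for volume. Put
$$\Delta=\mu_1-\mu_0,\qquad b=\mu_0-\theta,\qquad \kappa=d/\beta,\qquad \varepsilon=N^{-1/(2+\kappa)}.$$
Here $b$ is the conflict function and $\varepsilon$ is the minimax rate for $\Delta$ (Stone, 1982). Fix $\alpha\in(0,1/8]$. A design with estimator $\widehat\Delta$ is **$\lambda$-robust** if
$$\Pr\bigl(\|\widehat\Delta-\Delta\|\le\lambda\varepsilon\bigr)\ge1-\alpha\quad\text{whenever (C1)–(C3) hold.}\tag{1}$$
The intervals $\int w\widehat\Delta\pm\lambda\varepsilon\|w\|$ then cover the average effects $\int w\Delta$ simultaneously for all target densities $w$, including subgroups chosen after the trial.

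Two functionals describe the conflict:
$$U_b(t)=\int b^2e^{-b^2/t^2},\qquad V_b(t)=\int\min(1,b^2/t^2).$$
Roughly, $U_b(t)$ is the squared bias missed by local tests with standard error $t$, and $V_b(t)$ is the volume in which those tests see conflict. If $\|b\|>\varepsilon$, let $t_b$ be the unique solution of $U_b(t)=\varepsilon^2$, and set $\eta_b=V_b(t_b)$. Since $U_b(t)\le t^2V_b(t)$,
$$\varepsilon^2/t_b^2\le\eta_b\le1.\tag{2}$$
If $\|b\|\le\varepsilon$, set $t_b=\infty$ and $\eta_b=0$. The **control complexity** is
$$\mathcal C(b)=\varepsilon^{-2}\log N+t_b^{-2-\kappa}+N\eta_b^{2+\kappa/2}.\tag{3}$$

SORREL works at resolution $\delta=D\varepsilon$, where $D\ge3$ is a large constant. Lemma S1 supplies an integer $m$ and nested dyadic partitions $\mathcal Q_u$, $0<u\le1$, each with order $u^{-\kappa}$ *cubes*. Every cube is divided into $m^d$ congruent *cells*.

Enrollment is split into four equal blocks, one for each stage and a final block in which everyone is treated. To *draw a control* from a cell or cube, the design randomizes arrivals there 1:1 until one is assigned to control, and records the residual $Y-\theta(X)$. Requests within a cube are filled one at a time, and different cubes proceed in parallel. All other participants are treated. If a block ends with unfilled requests, the design treats everyone remaining and returns $\widehat\Delta=0$. This will have vanishing probability.

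### 2.2 Stage I: Survey of the Historical Reference

Stage I estimates the height of the conflict without trying to locate it. Let
$$T=\lceil\delta^{-2}\rceil,\qquad \ell=8\log T,\qquad M=\lceil8/(\alpha\delta^2)\rceil.$$
Run $M$ independent *probes*. Each picks a cube $Q\in\mathcal Q_\delta$, a cell $I\subset Q$, and a sign $\omega$ uniformly at random. Round $n$ of the probe has two parts.

1. Draw two controls from $I$, with residuals $R_n^{(1)},R_n^{(2)}$. Update two walks, started at zero, by
$$S_n^{(j)}=S_{n-1}^{(j)}+\omega R_n^{(j)}+4\zeta_n^{(j)},\qquad j=1,2,$$
where the $\zeta_n^{(j)}$ are independent fair signs.
2. Draw one further control from every cell of $Q$. Let $G_n$ be the largest absolute cellwise mean of these further residuals over rounds $1,\dots,n$.

Let $\nu$ be the first $n$ with $G_n\ge3\sqrt{\ell/n}$, capped at $T$. The probe is abandoned as soon as either walk falls below $-1$. If it survives round $\nu$, it stops and is *retained*, with mark $G=G_\nu$.

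A single walk with positive drift survives with probability roughly proportional to that drift. Using two walks makes retention proportional to the squared conflict. It also reduces the chance of surviving $n$ rounds in a compatible cube to order $1/n$, so a probe has logarithmic expected cost. Define
$$\widehat U(t)=\frac1M\sum_{\text{retained}}e^{-G^2/t^2},\qquad \hat t=\max\{t\in[\delta,1]:\widehat U(t)\le4C_1\delta^2\},$$
with $\hat t=\delta$ if the set is empty. The constant $C_1$ is given in Lemma S3.

### 2.3 Stage II: Localization of the Conflict

For each cell of each cube in $\mathcal Q_{\hat t}$, and each sign $\omega$, draw controls in batches of $\lceil288/\hat t^2\rceil$. Stop when, at the end of a batch, $\omega$ times the cumulative mean residual is below $\hat t/4$. A test that survives $J=\lceil\log(e\hat t/\delta)\rceil$ batches stops and marks its cube. Let $\widehat A$ be the union of the marked cubes.

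### 2.4 Stage III: Local Repair and Final Inference

Set $\widehat\mu_0=\theta$ outside $\widehat A$. Let $u=\min(\hat t,\delta|\widehat A|^{-1/2})$. In every cube of $\mathcal Q_u$ inside $\widehat A$, draw $\lceil u^{-2}\rceil$ controls and let $\widehat\mu_0$ be the polynomial fit to their outcomes described in Lemma S5. Construct $\widehat\mu_1$ in the same way on every cube of $\mathcal Q_\delta$, using its first $T$ arrivals in the final block. Return $\widehat\Delta=\widehat\mu_1-\widehat\mu_0$.

**Theorem 1 (Robustness and number of controls).** *There are constants $D,\lambda,C$, depending only on $(d,\beta,L,F,\sigma,\alpha)$, such that for all sufficiently large $N$, uniformly under (C1)–(C3), SORREL satisfies*
$$\Pr\bigl\{\|\widehat\Delta-\Delta\|\le\lambda\varepsilon\ \text{ and }\ N_0\le C\,\mathcal C(b)\bigr\}\ge1-\alpha.$$
*The same holds with $\mathcal C(b^\circ)$ in place of $\mathcal C(b)$, for any fixed $b^\circ$ with $|b^\circ|\le1$ and $\|b-b^\circ\|\le\varepsilon$.*

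The last sentence absorbs the sampling error of the reference. If $\theta$ estimates a historical mean $\mu_H\in\mathcal H(L)$ to within $\varepsilon$, one may take $b^\circ=\mu_0-\mu_H$. Under the analogues of (C1) and (C2), a historical sample of a large multiple of $N$ achieves this accuracy with high probability.

## 3. Lower Bounds over All Sequential Designs

In this section, the true distribution satisfies (C1)–(C3) with $\mu_0,\theta\in\mathcal H(L/2)$, and control errors are $\mathcal N(0,\sigma_0^2)$ given $X$, where $\sigma_0=\sigma/2$. The design is any $\lambda$-robust design, for any fixed $\lambda$. The results hold for all sufficiently large $N$. That threshold and the constant $c>0$ depend only on $\lambda$ and the model constants.

**Theorem 2 (Optimality of the three-term law).**

*(a) At every such distribution, including those with $\theta=\mu_0$,*
$$\Pr(N_0\ge c\,\varepsilon^{-2}\log N)\ge1/2.$$

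*(b) There is a control mean $\mu_0'\in\mathcal H(L)$ whose conflict $b'=\mu_0'-\theta$ satisfies $t_{b'}\ge t_b$ and $\eta_{b'}\le\eta_b$, and under which*
$$\Pr\{N_0\ge c\,\mathcal C(b)\}\ge1/2.$$

SORREL uses at most $C\,\mathcal C(b)$ controls at every conflict with $t_{b'}\ge t_b$ and $\eta_{b'}\le\eta_b$. It is therefore minimax over each of these classes, simultaneously for all $b$ covered by Theorem 2. Some passage from $b$ to $b'$ is unavoidable, because a design could guess one particular $b$ and add it to the reference.

**Theorem 3 (Necessity of clustering).** *There is a dyadic side length $h\asymp\varepsilon^{1/\beta}$ such that, with probability at least $1/2$, at least $c\,\varepsilon^{-4}$ ordered pairs of distinct controls share a dyadic cube of side $h$. Consequently,*
$$\Pr\bigl(N_0\ge c\rho^{-1/2}\varepsilon^{-2-\kappa/2}\bigr)\ge1/4$$
*if either of the following holds:*

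*(i) given the past, the probability $\pi_i(x)$ of assigning participant $i$ to control when $X_i=x$ satisfies $\sup_x\pi_i(x)\le\rho\int\pi_if$;*

*(ii) every such cube receives at most $1+\rho N_0h^d$ controls.*

Condition (i) covers every cohort-level adaptive rule, with $\rho=1$. Condition (ii) describes a control arm that is balanced across the covariate space.

## 4. Conflict Scenarios

**Compatible historical controls.** Suppose $\|b\|\le\varepsilon$. Table 1 compares three classes of robust designs. The first row follows from Lemma S7 with bumps of height of order $\varepsilon$.

*Table 1. Order of the number of concurrent controls under compatibility.*

| Design | General order | $\beta=2,\ d=4$ |
|---|---|---|
| No use of historical data (worst case) | $\varepsilon^{-2-d/\beta}$ | $N$ |
| Borrowing with evenly spread controls | at least $\varepsilon^{-2-d/(2\beta)}$ | at least $N^{3/4}$ |
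| SORREL, and the optimum over all designs | $\varepsilon^{-2}\log N$ | $N^{1/2}\log N$ |

**A fixed incompatible subgroup.** Let $b$ be fixed and nonzero on a set of volume $\eta_0>0$. Then $t_b\to0$, and dominated convergence gives $\varepsilon^2/t_b^2=U_b(t_b)/t_b^2\to0$ and $\eta_b\to\eta_0$. Hence
$$\mathcal C(b)/N\longrightarrow\eta_0^{\,2+d/(2\beta)}.$$
For small $\eta_0$, this is far below the fraction $\eta_0/2$ used by 1:1 randomization within the subgroup. The reason is that (1) allows local error $\varepsilon/\sqrt{\eta_0}$ on a set of that volume.

**Weak, scattered conflict.** Let $b$ vary with $N$ and be supported on a set of volume at most $\eta_0$. By (2),
$$\mathcal C(b)\le\varepsilon^{-2}\log N+2N\eta_0^{1+\kappa/2}.$$
This order is sharp, by Theorem 2(a) and the first construction in Section S4.3 with $t=\varepsilon/\sqrt{\eta_0}$. In this scenario, finding the conflict costs more than correcting it.

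## 5. Discussion

Historical controls can replace all but a vanishing fraction of a control arm while preserving the minimax rate for the conditional effect under every historical bias. Equation (3) describes how the saving declines as conflict grows. The optimal allocation is deliberately unbalanced: most neighborhoods receive few controls or none, and a few receive many.

The results agree with the impossibility theorems for the overall effect. Estimating that effect robustly to accuracy $w$ still takes order $w^{-2}$ controls, so a trial requiring $w\asymp N^{-1/2}$ must keep a constant control fraction. What borrowing removes is the additional cost of learning how the control response varies with the covariates.

The theorems identify orders at a fixed confidence level. The constants are conservative, and we make no claim about performance at conventional trial sizes. Smoothness is assumed known and, as in RADISH, outcomes are assumed available before later assignments. Sharp constants, unknown smoothness, and delayed outcomes are not treated here.

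## Supplementary Material

Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(d,\beta,L,F,\sigma,\alpha)$, and in Section S4 also on $\lambda$. They do not depend on $D$. Throughout, $N$ is sufficiently large.

### S1. Preliminaries

Write $s_Q=\sup_Q|b|\le1$ and $b_I=\mathbb E\{b(X)\mid X\in I\}$. Residuals drawn from $I$ are independent, with mean $b_I$ and second moment at most one. By (C2) and Hoeffding's lemma, they are sub-Gaussian with variance proxy $\sigma^2+4L^2\le1$. Thus a mean of $n$ residuals deviates from $b_I$ by at least $y$ in a given direction with probability at most $e^{-ny^2/2}$.

**Lemma S1 (Local regularity).** *There are a power of two $m$ and nested dyadic partitions $\mathcal Q_u$, $0<u\le1$, with side length $\asymp u^{1/\beta}$, such that for $Q\in\mathcal Q_u$:*

*(i) every member of $\mathcal H(2L)$ is uniformly within $u$ of a polynomial of degree less than $\beta$ on $Q$;*

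*(ii) if $s_Q\ge u/8$, then on some cell of $Q$ the function $b$ has constant sign and $|b|\ge s_Q/2$.*

*Proof.* On a cube of side $h$, Taylor approximation has error at most $C_0h^\beta$. Take the largest dyadic $h\le1$ with $64C_0h^\beta\le u$. This gives (i).

In (ii), the Taylor polynomial $p$ of $b$ satisfies $\sup_Q|b-p|\le s_Q/8$. Equivalence of norms on polynomials gives $\sup_Q|\nabla p|\le Cs_Q/h$. The oscillation of $b$ on a cell is therefore at most $s_Q/4+C\sqrt d\,s_Q/m$, which is at most $s_Q/2$ for large $m$. Choose a cell whose closure contains a maximizer of $|b|$. ∎

**Lemma S2 (Survival of a walk).** *Let $\mathbb ER=a$ and $\mathbb ER^2\le1$. Let $S_n$ have independent steps distributed as $\xi=R+4\zeta$, where $\zeta$ is an independent fair sign. Then*
$$a_+/13\le\Pr\Bigl(\min_{k\le n}S_k\ge-1\Bigr)\le3a_++6n^{-1/2}.$$

*Proof.* Kac's identity states that $\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\mathbb E(S_k)_+/k$ for any random walk with integrable steps (Kac, 1954; Spitzer, 1956). Let $W_n=\max_{0\le k\le n}(-S_k)$. By time reversal, the increase of the running maximum at step $n+1$ has the law of $(\xi-W_n)_+$, with $\xi$ independent of $W_n$. Since $\mathbb E\xi^2\le17$,
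$$a_+\le\mathbb E(\xi-W_n)_+=\frac{\mathbb E(S_{n+1})_+}{n+1}\le a_++\frac12\sqrt{17/n}.\tag{S1}$$
Also $\Pr(\xi\ge2)\ge3/8$, so $\mathbb E(\xi-W_n)_+\ge\frac38\Pr(W_n\le1)$. This proves the upper bound.

For $a>0$, let $W=\lim W_n$ and $q=\Pr(W\le1)$. Then (S1) gives $\mathbb E(\xi-W)_+=a$. The strong Markov property at the first passage below $-j$ gives $\Pr(j<W\le j+1)\le q$, so $\Pr(W\le w)\le(w+1)q$. Integrating over $0\le w\le\xi_+$ gives $a\le q\,\mathbb E(\xi_++\xi^2/2)\le13q$. ∎

### S2. Analysis of the Three Stages

We first analyze the design as though every block continued until its requests were filled. Section S3 removes this convention. Define
$$U^*(t)=\sum_{Q\in\mathcal Q_\delta}|Q|\,s_Q^2e^{-s_Q^2/t^2},\qquad \overline U(t)=\mathbb E\widehat U(t).$$

**Lemma S3 (Survey).**

*(i) Stage I uses $O(\delta^{-2}\log N)$ controls in expectation. With probability $1-o(1)$, no cube runs more than $2T$ rounds in total.*

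*(ii) There is $C_1\ge1$ such that, for all $t\ge\delta$,*
$$c\{U^*(t/3)-\delta^2\}\le\overline U(t)\le C_1\{U_b(6t)+\delta^2\}.$$

*(iii) If $t_0\le1$ and $U_b(t_0)\le\delta^2$, then with probability at least $1-\alpha/8$,*
$$\hat t\ge t_0/6\quad\text{and}\quad U^*(\hat t/3)\le C\delta^2.\tag{S2}$$

*Proof.* Condition on the cube $Q$ of one probe, and put $g=\max_{I\subset Q}|b_I|$. Then $g\le s_Q$, and Lemma S1 gives $g\ge s_Q/2$ when $s_Q\ge\delta$. Extend $G_n$ notionally beyond abandonment, so that it is independent of the walks. Let $q_n$ be the probability that both walks survive $n$ rounds. The maximizing cell and its sign are picked with probability at least $1/(2m^d)$, so Lemma S2 gives
$$cg^2\le q_n\le C(g^2+1/n).\tag{S3}$$

Let $\mathcal E$ be the event that $|G_n-g|\le\sqrt{\ell/n}$ for all $n\le T$. A union bound gives $\Pr(\mathcal E^c)\le2m^dT^{-3}$. On $\mathcal E$,
$$\nu\le n_g:=\min(T,\lceil16\ell/g^2\rceil).$$
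If also $\nu<T$, then $g\ge2\sqrt{\ell/\nu}$. Hence, on $\mathcal E$,
$$1/\nu\le g^2+\delta^2,\qquad\text{and}\qquad |G-g|\le g/2\ \text{ if }\nu<T.\tag{S4}$$

*(i)* The number of rounds $\tau\le T$ run by the probe satisfies
$$\mathbb E(\tau\mid Q)\le1+\sum_{1\le n<n_g}q_n+T\Pr(\mathcal E^c)\lesssim\log T.$$
Each round uses $m^d+2$ controls, which proves the first claim.

If some cube runs more than $2T$ rounds, then $\sum_{j\ne l}\tau_j\tau_l\mathbf 1\{Q_j=Q_l\}>2T^2$, because each $\tau_j\le T$. This sum has expectation $O(M^2\delta^\kappa\log^2T)$. By Markov's inequality, the probability is $O(\delta^\kappa\log^2T)=o(1)$.

*(ii)* Given $Q$, a probe contributes $\mathbb E(q_\nu e^{-G^2/t^2})$ on average. By (S4), the event $\mathcal E\cap\{G<g/2\}$ implies $G_T<g/2$, which has probability at most $e^{-Tg^2/8}\le e^{-g^2/(8t^2)}$. With (S3) and (S4), the contribution is therefore at most
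$$C\{g^2e^{-g^2/(8t^2)}+\delta^2\}.$$
If $s_Q<\delta$, this is $O(\delta^2)$. Otherwise, Lemma S1 gives
$$|Q|\,g^2e^{-g^2/(8t^2)}\le|Q|\,s_Q^2e^{-s_Q^2/(6t)^2}\le4m^d\int_Qb^2e^{-b^2/(6t)^2}.$$
Summing over cubes proves the upper bound.

For the lower bound, choose a constant $k$ with $2m^de^{-k^2/2}\le1/4$. The event $\mathcal E\cap\{G_T\le g+k\delta\}$ has probability at least $1/2$, and on it $G\le3g/2+k\delta$. By (S3), the contribution is at least $cg^2e^{-9g^2/(2t^2)}$. When $s_Q\ge\delta$, this is at least $(c/4)s_Q^2e^{-9s_Q^2/t^2}$. The remaining cubes contribute at most $\delta^2$ to $U^*(t/3)$.

*(iii)* The probes are independent and contribute values in $[0,1]$, so $\operatorname{Var}\widehat U(t)\le\alpha\delta^2\overline U(t)/8$. Both $\widehat U$ and $\overline U$ are continuous and nondecreasing.

The bound $\hat t\ge t_0/6$ is trivial if $t_0/6<\delta$. Otherwise $\overline U(t_0/6)\le2C_1\delta^2$, and Chebyshev's inequality shows that the bound fails with probability at most $\alpha/16$.

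Next, let $t_1$ be the least $t\in[\delta,1]$ with $\overline U(t)\ge8C_1\delta^2$, if there is one. Then $\Pr\{\widehat U(t_1)\le4C_1\delta^2\}\le\alpha/16$. Outside this event, or if there is no such $t_1$, either $\hat t=\delta$ or $\overline U(\hat t)\le8C_1\delta^2$. In the first case $U^*(\hat t/3)\le\delta^2$ directly, and in the second case (ii) applies. ∎

**Lemma S4 (Localization).** *Condition on $\hat t=t$, and put $\bar\eta=V_b(t)+\delta^2/t^2$. Then*
$$\mathbb E\int_{\widehat A^c}b^2\le e^9U^*(t/3),\qquad \mathbb E|\widehat A|\lesssim\bar\eta.$$
*Stage II uses $O(t^{-2-\kappa}+\bar\eta^{2+\kappa/2}\delta^{-2-\kappa})$ controls in expectation, and at most $C\delta^{-2}$ in any cube.*

*Proof.* Let $Q\in\mathcal Q_t$. If $s_Q\ge t$, some cell and sign have $\omega b_I-t/4\ge s_Q/4$. The corresponding test fails to mark $Q$ with probability at most
$$\sum_{j\ge1}e^{-9js_Q^2/t^2}\le2e^{-9s_Q^2/t^2}.$$
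Thus, whether or not $s_Q\ge t$, the cube is unmarked with probability at most $e^9e^{-9s_Q^2/t^2}$. Every $Q'\in\mathcal Q_\delta$ inside $Q$ has $s_{Q'}\le s_Q$ and $\int_{Q'}b^2\le|Q'|s_{Q'}^2$. Summation gives the first bound.

If $s_Q<t/8$, each test in $Q$ survives $j$ batches with probability at most $e^{-2j}$. Such a cube uses $O(1)$ batches in expectation and is marked with probability $O(\delta^2/t^2)$. Every other cube contains a cell on which $|b|\ge t/16$, so those cubes have total volume $O\{V_b(t)\}$. This bounds $\mathbb E|\widehat A|$.

It also bounds the expected number of controls by $Ct^{-2-\kappa}(1+\bar\eta J)$. With $x=t/\delta\ge1$, we have $J\le2x$ and $\bar\eta x\le1+\bar\eta^{2+\kappa/2}x^{2+\kappa}$, which gives the stated cost. Finally, one cube uses at most $CJt^{-2}\lesssim\delta^{-2}$ controls. ∎

**Lemma S5 (Local fit).** *Take $n=\lceil u^{-2}\rceil$ independent arm-$z$ observations from $Q\in\mathcal Q_u$. Let $\mathbf p$ be a basis of the polynomials of degree less than $\beta$, orthonormal under the uniform distribution on $Q$. Let $\widehat\mu_z$ be the least-squares fit if the empirical Gram matrix $\widehat\Gamma$ has smallest eigenvalue at least $F^{-2}/2$, and zero otherwise. Then*
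$$\mathbb E\int_Q(\widehat\mu_z-\mu_z)^2\lesssim u^2|Q|.$$

*Proof.* The basis is bounded by a constant, and the population Gram matrix has eigenvalues at least $F^{-2}$. Chebyshev's inequality in the Frobenius norm shows that the eigenvalue condition fails with probability $O(1/n)$. That event contributes $O(|Q|/n)$.

Let $\mathbf p^\top\gamma$ be the polynomial from Lemma S1(i). When the eigenvalue condition holds,
$$\widehat\gamma-\gamma=\widehat\Gamma^{-1}\,\frac1n\sum_i\mathbf p(X_i)\{Y_i-\mathbf p(X_i)^\top\gamma\}.$$
The inverse is bounded, and the average has second moment $O(u^2+1/n)$. ∎

### S3. Proof of Theorem 1

It suffices to treat $b^\circ$, since $b^\circ=b$ is allowed. Let $t^\circ=\min(t_{b^\circ},1)$. At each point, either $|b|\le2|b-b^\circ|$ or $|b|/2\le|b^\circ|\le3|b|/2$. Therefore
$$U_b(t^\circ/2)\le4\|b-b^\circ\|^2+4U_{b^\circ}(t^\circ)\le8\varepsilon^2\le\delta^2.$$
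So (S2) holds with $t_0=t^\circ/2$, with probability at least $1-\alpha/8$. Condition on a Stage I outcome satisfying (S2).

*Accuracy.* By Lemmas S4 and S5, and because $|\widehat A|u^2\le\delta^2$,
$$\mathbb E\|\widehat\Delta-\Delta\|^2\lesssim U^*(\hat t/3)+\delta^2\lesssim\delta^2.$$

*Number of controls.* Stage III uses at most
$$C|\widehat A|u^{-2-\kappa}\le C\bigl(\hat t^{-2-\kappa}+|\widehat A|^{2+\kappa/2}\delta^{-2-\kappa}\bigr)$$
controls. Apply Markov's inequality at level $\alpha/8$ to the squared error, to $|\widehat A|$, to the Stage II count, and (unconditionally) to the Stage I count. With overall probability at least $1-5\alpha/8$, we obtain $\|\widehat\Delta-\Delta\|\le C\delta$ and
$$N_0\lesssim\delta^{-2}\log N+\hat t^{-2-\kappa}+\bar\eta^{2+\kappa/2}\delta^{-2-\kappa}.$$

Since $V_b(t)\le2V_{b^\circ}(t)+2\varepsilon^2/t^2$ and $\hat t\ge t^\circ/12$, we have $\bar\eta\lesssim V_{b^\circ}(t^\circ)+\delta^2/\hat t^2$. Also $(\delta/\hat t)^{4+\kappa}\delta^{-2-\kappa}\le\hat t^{-2-\kappa}$. Hence
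$$N_0\lesssim\varepsilon^{-2}\log N+(t^\circ)^{-2-\kappa}+NV_{b^\circ}(t^\circ)^{2+\kappa/2}.$$
If $t_{b^\circ}\le1$, the right side is $\mathcal C(b^\circ)$. Otherwise $V_{b^\circ}(1)\le eU_{b^\circ}(1)\le e\varepsilon^2$, and the last two terms are $O(1)$.

*Enrollment.* By Lemma S3(i), Lemma S4, and $u\ge\delta$, with probability $1-o(1)$ no cube requests more than $C\delta^{-2}$ observations in any block. Each arrival fills a given outstanding request with conditional probability at least $c\delta^\kappa$. A Chernoff bound shows that, within its block, a cube either finishes or has at least
$$c'N\delta^\kappa=c'D^{2+\kappa}\delta^{-2}$$
requests filled, except with probability at most $e^{-c''\delta^{-2}}$. There are $O(\delta^{-\kappa})$ cubes. Choose $D$ so that $c'D^{2+\kappa}>C$. The actual design then agrees with the one analyzed above with probability $1-o(1)$, and the theorem follows with $\lambda$ a constant multiple of $D$. ∎

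### S4. Proofs of the Lower Bounds

#### S4.1 Common Tools

Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. For a dyadic cube $Q$ of side $h$, let $\psi_Q$ be its rescaled copy on $Q$, and put $a=c_0h^\beta$. For small enough $c_0$, every sum of bumps $\pm a\psi_Q$ over distinct cubes of side $h$ lies in $\mathcal H(L/2)$.

Let $P_0$ be the true law and $n_Q$ the number of observed controls in $Q$. All alternatives keep $\theta$, $f$ and the treated outcomes unchanged, so the design's assignment probabilities cancel from likelihood ratios.

The Burkholder–Rosenthal inequality (Burkholder, 1973) states that a martingale $S$ started at zero, with increments $d_i$, satisfies
$$\mathbb E\max|S|^4\lesssim\mathbb E\Bigl\{\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\Bigr\}^2+\sum_i\mathbb Ed_i^4.$$
Suppose the increments are standard normal variables or fair signs, multiplied by predictable coefficients bounded by $r$. If at most a random number $k$ of the coefficients are nonzero, then
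$$\mathbb E\max|S|^4\lesssim r^4\,\mathbb Ek^2.\tag{S5}$$

**Lemma S6 (Stopped testing bound).** *Let $\Xi$ be a running count that depends on the covariates and assignments and never decreases. Stop the trial at the assignment that takes $\Xi$ above $n$, before its outcome is seen. Suppose a prior on distributions satisfying (C1)–(C3) has $\|\mu_0'-\mu_0\|>2\lambda\varepsilon$ with probability at least $7/8$. Suppose also that its mixture is within total variation $1/8$ of $P_0$ in the stopped trial. Then the final count satisfies $P_0(\Xi>n)\ge1/2$.*

*Proof.* Let $\Delta$ be the effect function under $P_0$. The event $\{\Xi\le n,\ \|\widehat\Delta-\Delta\|\le\lambda\varepsilon\}$ is determined by the stopped trial. By (1), it has mixture probability at most $\alpha+1/8$, and hence $P_0$-probability at most $\alpha+1/4$. Applying (1) under $P_0$ gives $P_0(\Xi\le n)\le2\alpha+1/4\le1/2$. ∎

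#### S4.2 Proof of Theorem 2(a)

Apply the stopping rule of Lemma S6 with $\Xi=N_0$ and $n=\lfloor c_1\varepsilon^{-2}\log N\rfloor$, where $c_1$ is chosen below. Fix $2/(2+\kappa)<\gamma_1<\gamma_2<1$. Consider the dyadic scales $h$ with $\varepsilon^{\gamma_2}\le a\le\varepsilon^{\gamma_1}$. There are order $\log N$ of them.

At each scale, define a prior that adds $a\psi_Q$ to $\mu_0$ independently in every cube, with probability
$$p=\frac{8\lambda^2\varepsilon^2}{a^2\|\psi\|^2}.$$
Uniformly over these scales, $p\log N\to0$ and $ph^{-d}\asymp\varepsilon^2a^{-2-\kappa}\to\infty$. The squared norm of the perturbation has mean $8\lambda^2\varepsilon^2$ and exceeds $4\lambda^2\varepsilon^2$ with probability $1-o(1)$.

Let $r=a/\sigma_0$, and let $\xi_i$ be the standardized control errors under $P_0$. With sums over controls, put
$$S_Q=\sum_ir\psi_Q(X_i)\xi_i,\qquad \mathcal L_Q=\exp\Bigl\{S_Q-\tfrac12\sum_ir^2\psi_Q(X_i)^2\Bigr\}.$$
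The mixture likelihood ratio is $\mathcal L=\prod_Q(1-p+p\mathcal L_Q)$.

Call $Q$ *exposed* once $|S_Q|>1$ or $n_Q\ge r^{-2}$, and let $H$ be the final number of exposed cubes. We show that at some scale few cubes are exposed, and that the unexposed cubes carry negligible information.

*Choice of scale.* Apply (S5) to $S_Q$ stopped at exposure. Markov's inequality gives
$$P_0(Q\text{ is exposed})\lesssim\mathbb E\min(1,r^2n_Q)^2.$$
For a control $i$ in cube $Q$, let $x_i=r^2n_Q$, using the final count. Since $p\asymp\varepsilon^2/r^2$,
$$p\,\mathbb EH\lesssim\varepsilon^2\,\mathbb E\sum_i\min(x_i,1/x_i).$$
When $h$ doubles, $r^2$ is multiplied by $4^\beta$, and the count in the cube containing $i$ cannot decrease. Thus $x_i$ grows at least geometrically across scales, and the sum of $\min(x_i,1/x_i)$ over scales is at most $2/(1-4^{-\beta})$. The law $P_0$ is the same at every scale. Some deterministic scale therefore has
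$$p\,\mathbb EH\lesssim\varepsilon^2n/\log N\le c_1.\tag{S6}$$

*The likelihood ratio at that scale.* Let $\widetilde{\mathcal L}$ be the product defining $\mathcal L$, with each $\mathcal L_Q$ frozen at exposure. Before exposure, $\mathcal L_Q\le e$. Each control therefore multiplies $\widetilde{\mathcal L}$ by a factor
$$1+w(e^{y\xi-y^2/2}-1),$$
where $w$ and $y$ are predictable, $0\le w\le2ep$, and $0\le y\le r$. This factor has conditional mean one, so
$$\mathbb E(\widetilde{\mathcal L}-1)^2\le(1+Cp^2r^2)^n-1\to0,$$
because $p^2r^2n\lesssim p\log N$.

With probability $1-o(1)$, every control has $r|\xi_i|\le1$. On that event, every frozen $\mathcal L_Q$ is at most $e^2$. Every factor of $\mathcal L$ is at least $1-p$, so $\mathcal L\ge\widetilde{\mathcal L}\exp(-2e^2pH)$. The total variation distance is consequently
$$\mathbb E(1-\mathcal L)_+\le\mathbb E|1-\widetilde{\mathcal L}|+2e^2p\,\mathbb EH+o(1).$$
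By (S6), this is at most $1/8$ for small $c_1$. Lemma S6 completes the proof. ∎

#### S4.3 Proof of Theorem 2(b)

The next lemma is an Assouad-type bound for adaptive sampling, in the spirit of Arias-Castro et al. (2013).

**Lemma S7 (Hidden bumps).** *Take $\mu^\circ\in\mathcal H(L/2)$ and $K$ distinct dyadic cubes of side $h$, each with a prescribed sign. Put $v=a^2h^d\|\psi\|^2$. Suppose an integer $k$ satisfies $kv\ge4\lambda^2\varepsilon^2$ and $k\le K/32$. Then adding the signed bumps in some $k$ of the cubes to $\mu^\circ$ gives a control mean under which $\Pr(N_0>cK/a^2)\ge1/2$.*

*Proof.* Form $k$ disjoint groups of $B=\lfloor K/k\rfloor\ge32$ cubes, and place one bump uniformly and independently in each group. Decode the configuration whose effect function is nearest to $\widehat\Delta$. Each wrongly decoded group adds $2v$ to the squared distance from the truth. Hence, if $\|\widehat\Delta-\Delta\|\le\lambda\varepsilon$, at most $k/2$ groups are wrong.

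Let $n=\sigma_0^2kB/(1024a^2)\asymp K/a^2$. Call a group *good* if it is decoded correctly and receives at most $4n/k$ controls. Accuracy together with $N_0\le n$ implies that at least $k/4$ groups are good.

Fix one group and the bumps in all other groups. Stop before this group has more than $4n/k$ observed controls. Let $P_Q$ be the stopped law with its bump in $Q$, and $P_\varnothing$ the stopped law with no bump in the group. The chain rule gives
$$\mathrm{KL}(P_\varnothing,P_Q)\le a^2\,\mathbb E_\varnothing n_Q/(2\sigma_0^2).$$
The events that the trial is not stopped and $Q$ is decoded are disjoint. By Pinsker's and Jensen's inequalities, the group is good with probability at most
$$\frac1B+\Bigl(\frac{a^2n}{\sigma_0^2kB}\Bigr)^{1/2}\le\frac1{16}.$$
Markov's inequality and (1) give $\Pr(N_0\le n)\le1/4+\alpha\le1/2$ under the prior, and hence under some configuration. ∎

Write $t=t_b$ and $\eta=\eta_b$, and let $\mathcal C_1,\mathcal C_2,\mathcal C_3$ be the three terms of (3). If $\mathcal C_2+\mathcal C_3\le\mathcal C_1$, part (a) applies with $b'=b$. Assume instead that $\mathcal C_2+\mathcal C_3>\varepsilon^{-2}\log N$, and let $C_*$ be a large constant fixed in Case 2.

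*Case 1: $\mathcal C_3\le C_*\mathcal C_2$.* Here $\mathcal C(b)\asymp t^{-2-\kappa}$ and $t^{2+\kappa}=o(\varepsilon^2)$. Take the smallest dyadic $h$ with $a\ge16\lambda t/\|\psi\|$, all $K=h^{-d}$ cubes, and $\mu^\circ=\theta$. Then $v\asymp t^{2+\kappa}$, so $k=\lceil4\lambda^2\varepsilon^2/v\rceil$ satisfies
$$kh^d\le\frac{8\lambda^2\varepsilon^2}{a^2\|\psi\|^2}\le\frac{\varepsilon^2}{32t^2}\le\frac1{32}.$$
Lemma S7 gives a conflict $b'$ requiring order $K/a^2\asymp t^{-2-\kappa}$ controls. Its support has volume at most $\varepsilon^2/t^2\le\eta$. Thus $U_{b'}(t)\le\varepsilon^2$, so $t_{b'}\ge t$ and $\eta_{b'}\le\eta$.

*Case 2: $\mathcal C_3>C_*\mathcal C_2$.* Here $\mathcal C(b)\asymp\mathcal C_3$ and $(\eta t^2/\varepsilon^2)^{1+\kappa/2}>C_*$. Put $u=C_2\varepsilon/\sqrt\eta$, where $C_2$ is a large constant. Since $\mathcal C_3\gtrsim\varepsilon^{-2}\log N$, we have $\eta u^{-\kappa}\to\infty$, and in particular $u\to0$. Choose $C_*$, after $C_2$, so that $u\le t$ and
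$$|\{|b|>2t\}|\ge\eta-e^4\varepsilon^2/t^2\ge\eta/2.$$

By Lemma S1, every cube of $\mathcal Q_u$ meeting this set has a cell on which $|b|\ge t$ with constant sign. Select one such cell from each of these cubes, and prescribe that sign. The $K$ selected cells have side $h$, with
$$Kh^d\gtrsim\eta,\qquad a\asymp u,\qquad K\gtrsim\eta u^{-\kappa}\to\infty.$$
For $k=\lfloor K/32\rfloor$ we have $kv\gtrsim\eta u^2=C_2^2\varepsilon^2$, with an implicit constant independent of $C_2$. For large $C_2$, Lemma S7 therefore applies with $\mu^\circ=\mu_0$. It gives a conflict $b'$ requiring order
$$K/a^2\gtrsim\eta u^{-2-\kappa}\asymp\mathcal C_3$$
controls.

Wherever $b'\ne b$, we have $|b'|\ge|b|\ge t$. The function $x^2e^{-x^2/t^2}$ decreases on $[t,\infty)$, so $U_{b'}(t)\le\varepsilon^2$ and $V_{b'}(t)=\eta$. Hence $t_{b'}\ge t$ and $\eta_{b'}\le\eta$. ∎

#### S4.4 Proof of Theorem 3

Take the smallest dyadic $h$ with $a\|\psi\|>2\lambda\varepsilon$, and give the cubes independent fair signs $\omega_Q$. Put $r=a\sqrt{\pi/2}/\sigma_0\asymp\varepsilon$. At $x\in Q$, multiply the density of the control error $e$ by
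$$1+\omega_Q\,r\psi_Q(x)\operatorname{sign}(e).$$
This shifts the control mean by $\omega_Qa\psi_Q$, so the total shift has norm greater than $2\lambda\varepsilon$.

These alternatives satisfy (C2). Indeed, a standard normal law tilted by $1+y\operatorname{sign}(\cdot)$, with $|y|\le1$, has moment generating function $e^{s^2/2}[1+y\{2\Phi(s)-1\}]$. Since $|2\Phi(s)-1-s\sqrt{2/\pi}|\le s^2/4$, its centered moment generating function is at most $e^{3s^2/4}$.

Apply the stopping rule of Lemma S6 to $\Xi=\sum_Qn_Q(n_Q-1)$. For the $j$th control in $Q$, let $y_j$ be the value of $r\psi_Q$ and $\zeta_j$ the sign of its error. Put $S_{Q,j}=\sum_{l\le j}\zeta_l\operatorname{artanh}y_l$. The posterior mean of $\omega_Q$ after $j$ controls is $\tanh S_{Q,j}$, so the next control in $Q$ multiplies the mixture likelihood ratio by $1+y_{j+1}\zeta_{j+1}\tanh S_{Q,j}$. The signs $\zeta_j$ are fair under $P_0$. Therefore
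$$\mathrm{KL}(P_0,P_{\mathrm{mix}})\le r^2\sum_Q\mathbb E\sum_{j=1}^{n_Q-1}S_{Q,j}^2.$$

Let $k_Q=(n_Q-1)_+$. The inner sum is at most
$$8r^2k_Q+2k_Q\max_{1\le j\le n_Q}(S_{Q,j}-S_{Q,1})^2.$$
By the Cauchy–Schwarz inequality and (S5), its expectation is $O(r^2\mathbb Ek_Q^2)$. The stopped trial has $\sum_Qk_Q^2\le n$, so the divergence is $O(\varepsilon^4n)$. Taking $n=c\,\varepsilon^{-4}$, Pinsker's inequality and Lemma S6 prove the first assertion.

Under (ii), $\Xi\le\rho h^dN_0^2$, and the bound follows from $h^d\asymp\varepsilon^\kappa$. Under (i), each new control has conditional covariate density at most $F\rho$. The first $n'$ controls thus form at most $F\rho h^d(n')^2$ ordered pairs in expectation, and
$$P_0(N_0\le n')\le\frac12+\frac{F\rho h^d(n')^2}{c\,\varepsilon^{-4}}.$$
This is at most $3/4$ when $n'$ is a small multiple of $\rho^{-1/2}\varepsilon^{-2-\kappa/2}$. ∎
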